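# A Short Proof of Spectral Sparsity for Stick-Breaking Half-Weighted Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stick-breaking half-weighted model (SB-HWM) of Wu (2014) is a prior on reversible infinite hidden Markov models. Its main theorem states that the expected magnitude of the $i$-th eigenvalue and the expected stationary probability of the $i$-th state are $O(q^{i/3})$, where $q=\alpha_w/(1+\alpha_w)$ and $\alpha_w$ is the stick-breaking parameter. We give a short, self-contained proof for all positive hyperparameters. We bound the random normalizing constant of the model from below by a geometric mean, after which a single expectation factorizes by independence. The argument gives the stronger bound $O(q^i)$ with an explicit constant.

## 1 INTRODUCTION

The slow dynamics of a metastable system is governed by a few eigenvalues of its Markov propagator, whose number is usually unknown. A prior for such a system should therefore allow infinitely many eigenvalues while making most of them small. Several priors on infinite transition matrices are available. These include the hierarchical Dirichlet process (Teh et al., 2006) and, for reversible chains, the constructions of Bacallado et al. (2013) and Palla et al. (2014). The SB-HWM (Wu, 2014) was designed specifically to have a sparse spectrum, and Theorem 5 of that paper guarantees that

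$$\mathbb E[|\lambda_i|]=O(q^{i/3}),\qquad \mathbb E[\pi_i]=O(q^{i/3}),\qquad q=\frac{\alpha_w}{1+\alpha_w}. \tag{1}$$

Here $\lambda_i$ is the eigenvalue of $i$-th largest magnitude and $\pi_i$ is the stationary probability of state $i$.

The obstacle in proving (1) is that the model divides a random matrix by its spectral radius $r$. This number depends on every entry, and $1/r$ can have infinite mean. The purpose of this paper is to show that one elementary inequality removes the obstacle. For a suitable fixed $m$ we have $r\ge RG$, where $R$ is the length of the stick left after $m$ breaks and $1/G$ is integrable. Every row after the $m$-th contains the factor $R$, which therefore cancels. The proof needs no tail probabilities, exceptional events or thresholds depending on $i$, and it improves $i/3$ to $i$.

The closest earlier work is Wu (2014), whose Theorem 3 already controls small eigenvalues by the entries outside a finite block. We use that idea, but none of that paper's results. Its proof of (1) is in a supplement that we could not obtain, so we make no line-by-line comparison, and we know of no other proof. Our remaining tools are classical: the dimension count behind the Courant–Fischer principle, the self-similarity of stick breaking (Sethuraman, 1994; Ishwaran and James, 2001), and the folklore use of geometric means to bound inverse moments.

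Section 2 recalls the model, and Section 3 explains the difficulty caused by the normalization. Section 4 states and proves the theorem. The supplementary material at the end verifies that the model is well defined and justifies the example of Section 3.

## 2 BACKGROUND

### 2.1 STICK-BREAKING HALF-WEIGHTED MODELS

Fix positive hyperparameters, and draw the mutually independent variables

$$V_i\sim\mathrm{Beta}(1,\alpha_w),\qquad w_i^d\sim\mathrm{Gamma}(\alpha_d,\beta_d),\qquad \gamma_{ij}\sim\mathrm{Gamma}(\alpha_\gamma,\beta_\gamma)\quad(i\ge j\ge1),$$

where $\alpha_d$ and $\alpha_\gamma$ are shape parameters. Put $\gamma_{ji}=\gamma_{ij}$ and

$$w_i=V_i\prod_{j<i}(1-V_j),\qquad \bar h_{ij}=\gamma_{ij}\left(w_iw_j+w_iw_i^d\,1_{i=j}\right). \tag{2}$$

Note that $\sum_i w_i\le1$ and $\mathbb E[1-V_i]=q$. The half-weighted matrix of the SB-HWM is $\mathbf H=[h_{ij}]=\bar{\mathbf H}/r$, where $r$ is the spectral radius of $\bar{\mathbf H}=[\bar h_{ij}]$. The observation matrix of the model plays no part in (1).

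The row sums $\bar s_i=\sum_j\bar h_{ij}$ satisfy

$$\mathbb E[\bar s_i\mid V_1,V_2,\ldots]\le c\,w_i,\qquad c=\mathbb E[\gamma_{11}]\left(1+\mathbb E[w_1^d]\right). \tag{3}$$

Hence the entries of $\bar{\mathbf H}$ are almost surely summable, and so square summable. Thus $\bar{\mathbf H}$ is a compact self-adjoint operator on $\ell^2$, and

$$r=\|\bar{\mathbf H}\|\ge\bar h_{kk}>0\qquad\text{for every }k. \tag{4}$$

### 2.2 THE HIDDEN MARKOV CHAIN

The transition matrix $\mathbf A=[a_{ij}]$ and the stationary distribution $\boldsymbol\pi=[\pi_i]$ of the hidden chain are defined by

$$h_{ij}=\sqrt{\pi_i/\pi_j}\;a_{ij}. \tag{5}$$

Exactly one such pair exists (see Supplement A). The unitary map $(f_i)\mapsto(\sqrt{\pi_i}f_i)$ from $\ell^2(\boldsymbol\pi)$ to $\ell^2$ carries $\mathbf A$ to $\mathbf H$, so the two have the same eigenvalues. We list them with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, padding with zeros if necessary.

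## 3 THE DIFFICULTY OF NORMALIZATION

By (3), the expected row sums of $\bar{\mathbf H}$ are $O(q^i)$. It is tempting to transfer this to $\mathbf H$ by bounding the moments of $1/r$ separately. The following example shows that even the first moment may not exist.

**Example 1.** If $\alpha_w+\alpha_\gamma\le1$, then $\mathbb E[1/r]=\infty$. The reason is that the whole matrix is typically small when both $\gamma_{11}$ and $1-V_1$ are small. (See Supplement B. This fact is not used in the proof.)

A short remaining stick is harmless, however, because it also shrinks all the later rows. We therefore keep its length as an explicit factor in the lower bound on $r$, and cancel it before taking expectations.

## 4 SPARSITY OF STICK-BREAKING HALF-WEIGHTED MODELS

### 4.1 HALF-WEIGHTED MATRICES

Both quantities in (1) are controlled by the total mass of the rows of $\mathbf H$ from the $i$-th onward,

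$$T_i=\sum_{n\ge i}\sum_j h_{nj}=\sum_{n\ge i}\frac{\bar s_n}{r}.$$

**Lemma 2.** *For every $i$, we have $\sqrt{\pi_i}\le T_i$ and $|\lambda_i|\le T_i$.*

*Proof.* By (5) and $\pi_j\le1$,

$$\sqrt{\pi_i}=\sum_j\sqrt{\pi_i}\,a_{ij}\le\sum_jh_{ij}\le T_i .$$

For the second bound we may assume $\lambda_i\ne0$. Orthonormal eigenvectors of $\mathbf H$ for $\lambda_1,\ldots,\lambda_i$ span an $i$-dimensional space. This space contains a unit vector $\mathbf x$ with $x_1=\cdots=x_{i-1}=0$. Since $|x_n|\le1$ and $\mathbf H$ is symmetric,

$$|\lambda_i|\le\|\mathbf H\mathbf x\|_2\le\|\mathbf H\mathbf x\|_1\le T_i. \qquad\blacksquare$$

### 4.2 MAIN THEOREM

**Theorem 3.** *Consider an SB-HWM with any positive hyperparameters. Fix an integer $m>\max\{1,1/\alpha_\gamma,1/\alpha_d\}$, and let*

$$K=\left(\mathbb E\left[(\gamma_{11}w_1^dV_1)^{-1/m}\right]\right)^m .$$

*Then $K<\infty$, and for all $i>m$,*

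$$\mathbb E[|\lambda_i|]\le cK\,q^{\,i-m-1},\qquad \mathbb E[\pi_i]\le\mathbb E[\sqrt{\pi_i}]\le cK\,q^{\,i-m-1}.$$

*In particular (1) holds, since $q^i\le q^{i/3}$.*

*Proof.* The variables $\gamma_{11}$, $w_1^d$ and $V_1$ are independent. Near zero their densities are $O(x^{a-1})$ with $a=\alpha_\gamma$, $\alpha_d$ and $1$ respectively. In each case $a>1/m$, so $K<\infty$.

Define

$$R=\prod_{k\le m}(1-V_k),\qquad G=\prod_{k\le m}\left(\gamma_{kk}w_k^dV_k\right)^{1/m},$$

so that $\mathbb E[1/G]=K$ by independence. For $k\le m$ we have $w_k\ge RV_k$, so (2) and (4) give $r\ge R\,\gamma_{kk}w_k^dV_k$. The geometric mean of these $m$ inequalities is

$$r\ge RG. \tag{6}$$

Now let $n>m$. None of the Gamma variables in row $n$ occurs in $G$, so (3) remains true for $\bar s_n$ if we also condition on $G$. Moreover,

$$\frac{w_n}{R}=V_n\prod_{m<j<n}(1-V_j)$$

is independent of $G$ and has mean $(1-q)q^{n-m-1}$. Therefore

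$$\mathbb E\left[\frac{\bar s_n}{r}\right]\le\mathbb E\left[\frac{\bar s_n}{RG}\right]\le c\,\mathbb E\left[\frac1G\cdot\frac{w_n}{R}\right]=cK(1-q)\,q^{\,n-m-1}. \tag{7}$$

Summing over $n\ge i$ gives $\mathbb E[T_i]\le cKq^{i-m-1}$, and Lemma 2 completes the proof. $\blacksquare$

## 5 CONCLUSION

The sparsity theorem for the SB-HWM follows from a deterministic bound by row sums, the geometric-mean inequality (6) and the first-moment computation (7). For all positive hyperparameters, the expected eigenvalue magnitudes and stationary probabilities decay at least as fast as the expected stick-breaking weights. Inequality (6) uses the sticky term $w_i^d$, which is part of the prior in Wu's theorem. We make no claim about the variant with $w_i^d\equiv0$, or about the optimality of the rates.

## References

Bacallado, S., S. Favaro, and L. Trippa, 2013: Bayesian nonparametric analysis of reversible Markov chains. *Annals of Statistics*, **41 (2)**, 870–896.

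Ishwaran, H. and L. F. James, 2001: Gibbs sampling methods for stick-breaking priors. *Journal of the American Statistical Association*, **96 (453)**, 161–173.

Palla, K., D. A. Knowles, and Z. Ghahramani, 2014: A reversible infinite HMM using normalised random measures. arXiv:1403.4206.

Sethuraman, J., 1994: A constructive definition of Dirichlet priors. *Statistica Sinica*, **4 (2)**, 639–650.

Teh, Y. W., M. I. Jordan, M. J. Beal, and D. M. Blei, 2006: Hierarchical Dirichlet processes. *Journal of the American Statistical Association*, **101 (476)**, 1566–1581.

Wu, H., 2014: A Bayesian nonparametric model for spectral estimation of metastable systems. *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence*.

## SUPPLEMENTARY MATERIAL

### A THE HIDDEN CHAIN IS WELL DEFINED

The statement (1) presupposes that (5) defines a chain. We include the standard Perron–Frobenius argument for completeness.

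The operator $\mathbf H$ is compact and self-adjoint with norm $1$, so it has a real unit eigenvector $\mathbf v$ with eigenvalue $\pm1$. Let $\boldsymbol\psi=|\mathbf v|$, taken entrywise. Then

$$1=|\langle\mathbf v,\mathbf H\mathbf v\rangle|\le\langle\boldsymbol\psi,\mathbf H\boldsymbol\psi\rangle\le\|\mathbf H\boldsymbol\psi\|_2\le1 .$$

Equality in the Cauchy–Schwarz inequality gives $\mathbf H\boldsymbol\psi=\boldsymbol\psi$. Since all $h_{ij}$ are positive, so are all $\psi_i$. Set $\pi_i=\psi_i^2$ and $a_{ij}=h_{ij}\psi_j/\psi_i$. Then (5) holds and the rows of $\mathbf A$ sum to $1$. Also $\pi_ia_{ij}=\psi_ih_{ij}\psi_j$ is symmetric, so $\boldsymbol\pi$ is stationary.

For uniqueness, note that any solution of (5) gives a positive unit vector $(\sqrt{\pi_i})$ fixed by $\mathbf H$. Let $\mathbf u$ be the difference of two such vectors. By the argument above, $\mathbf H$ fixes $|\mathbf u|$. It therefore fixes the nonnegative vector $|\mathbf u|+\mathbf u$, which must be zero or strictly positive. So one of the two positive unit vectors dominates the other entrywise, and they coincide.

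### B PROOF OF EXAMPLE 1

The norm of $\bar{\mathbf H}$ is at most the sum of its entries, so

$$r\le\gamma_{11}(1+w_1^d)+2\sum_{n\ge2}\bar s_n .$$

Let $Z=\gamma_{11}+1-V_1$. The rows $n\ge2$ do not involve $\gamma_{11}$, and $\sum_{n\ge2}w_n\le1-V_1$. Hence (3) gives $\mathbb E[r\mid\gamma_{11},V_1]\le CZ$ for a constant $C$. By Jensen's inequality, $\mathbb E[1/r]\ge C^{-1}\mathbb E[1/Z]$. For $t\ge1$ and some constant $C'>0$,

$$\Pr(1/Z\ge t)\ge\Pr\left(\gamma_{11}\le\tfrac1{2t}\right)\Pr\left(1-V_1\le\tfrac1{2t}\right)\ge C'\,t^{-(\alpha_\gamma+\alpha_w)} .$$

The right side is not integrable on $[1,\infty)$ when $\alpha_\gamma+\alpha_w\le1$, so $\mathbb E[1/r]=\infty$. $\blacksquare$
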